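# Designing Robust Networks of Coupled Phase-Oscillators Without the Small-Angle Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagpal, Nair, Parise and Anderson showed that semidefinite programming allocates a budget of edge weight so as to minimize the worst-case vulnerability of an oscillator network, provided that the cosines of the steady-state angle differences are replaced by one. We remove this approximation. For any connected topology, any natural frequencies and any limit $\gamma<\pi/2$ on the angle across a line, two convex programs produce weights that respect the budget and the limit whenever such weights exist. Their true vulnerability is within an explicit factor $\kappa(\gamma)$ of the global optimum, where $\kappa(\gamma)=1+\gamma\cot\gamma<2$ for $\gamma\le\pi/3$. We prove that achieving any smaller factor is NP-hard. If the angles returned by the first program are at most $\eta\le\gamma/3$, the factor improves to $1+\eta^6/(6\gamma^2)$, and the exponent six is also optimal unless P = NP. The method is exact on trees and for identical oscillators.

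**Index Terms.** Approximation algorithms, coupled phase-oscillators, effective resistance, high voltage electric grid, robust network design, semidefinite programming.

## I. Introduction

The couplings of an oscillator network do two jobs. They carry the steady flows that hold nonidentical oscillators at a common frequency, and they supply the restoring force against disturbances. A heavily loaded edge supplies less restoring force, and changing one weight redistributes the load on the others. This paper determines how well a robust network can be designed when that interaction is taken into account.

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, $m$ edges and weights $b\ge0$. The phases obey

$$\dot\theta_i=\omega_i-\sum_{j\in\mathcal N(i)}b_{ij}\sin(\theta_i-\theta_j),\qquad i=1,\dots,n,\tag{1}$$

where $\mathcal N(i)$ is the set of neighbors of $i$. We use a rotating frame in which $\mathbf 1^T\omega=0$. In a lossless high voltage grid, $\omega$ lists the power injections and $b$ the line susceptances.

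**Notation.** We write $\mathbf e_k$ for a standard basis vector and put $u_k=\mathbf e_k-\mathbf 1/n$. The edges are oriented arbitrarily, and the incidence matrix $D$ has column $\mathbf e_i-\mathbf e_j$ for the edge $(i,j)$. The Laplacian with weights $w$ is $\mathbb L(w)=D\operatorname{diag}(w)D^T$. The *support* of $w$ is the graph on $V$ formed by the edges with $w_e>0$. Products and functions of edge vectors are entrywise. An edge vector is a *gradient* on a subgraph if it agrees there with $D^Tp$ for some $p$. Equivalently, its signed sum around every cycle of that subgraph is zero.

### A. Vulnerability Measure

For $w\ge0$, let $\hat{\mathcal M}_k(w)=\mathbb L(w)^\dagger_{kk}$ if the support of $w$ is connected, and $+\infty$ otherwise. The Dirichlet and Thomson principles give

$$\hat{\mathcal M}_k(w)=\sup_{\phi}\big\{2u_k^T\phi-\phi^T\mathbb L(w)\phi\big\}=\min_{Dg=u_k}\sum_e\frac{g_e^2}{w_e},\tag{2}$$

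where $g$ and the sum are restricted to the support. Hence $\hat{\mathcal M}_k$ is positive, convex, lower semicontinuous, nonincreasing and homogeneous of degree $-1$.

Tyloo, Pagnier and Jacquod [2] measured the frequency spread caused by small, slowly varying noise at node $k$. At a steady state $\theta$ of (1), their measure is, up to a constant,

$$\mathcal M_k(b,\theta)=\hat{\mathcal M}_k(b\cos\delta),\qquad\delta=D^T\theta.\tag{3}$$

The small-angle approximation replaces (3) by $\hat{\mathcal M}_k(b)$, which no longer depends on $\omega$.

### B. Existing Literature and Contributions

Our starting point is the theorem of Nagpal et al. [1] that $\hat{\mathcal M}_k(b)$ is convex. Building on [3], they minimize its maximum over a set of nodes by a semidefinite program (SDP), and they solve the single-node problem on trees and complete graphs. Ogbonna, Bindel and Anderson [4] minimize a related resistance measure subject to a sufficient spectral condition for phase cohesiveness. Their objective also sets the cosines to one. Fazlyab, Dörfler and Preciado [5] design weights under a linearized cohesiveness test, which is convex on trees and which they relax on other graphs. Objectives that depend on the nonlinear steady state have been optimized by gradient methods [6], [7]. We know of no earlier worst-case approximation guarantee for (3) on general graphs.

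We make three contributions.

1. We extend the SDP of [1] to the exact measure (3), with the nonlinear steady-state equations and the angle limit enforced exactly. The loss $\kappa(\gamma)$ is independent of the graph and the frequencies (Theorem 4).
2. We show that $\kappa(\gamma)$ is the exact approximation threshold, even for one monitored node (Theorem 6).
3. At angles of size $\eta$, our relative error is $O(\eta^6)$, whereas the small-angle value has an error of order $\eta^2$. We show that the sixth order is best possible (Theorems 4 and 7).

Several ideas come from elsewhere. Conic variables for sines and cosines are familiar in power flow [8], as are convex programs for synchronized states [9]. Dropping an equilibrium condition and then rescaling the relaxed design is a method from traffic network design [10], [11], where the constant $5/4$ of Theorem 4(d) also occurs. Our edge-by-edge estimate follows the pattern of price-of-anarchy proofs [12]. Matching such an estimate by a hardness result follows Roughgarden [13]; see also [14].

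Section II states the problem, and Section III gives the algorithm. Section IV proves its optimality and treats canonical graphs. Section V interprets the results for electric grids.

## II. Problem Formulation

Fix a nonempty set $V'\subseteq V$ of monitored nodes and a limit $\gamma\in(0,\pi/2)$. A *design* is a pair $(b,\theta)\in\mathbb R^m_{\ge0}\times\mathbb R^n$ such that $\delta=D^T\theta$ satisfies

$$D(b\sin\delta)=\omega,\qquad|\delta_e|\le\gamma\ \text{ whenever }b_e>0.\tag{4}$$

An edge of weight zero is absent from (1), so it carries no limit. The *cost* of a design is $\mathbf 1^Tb$.

Suppose that the support of $b$ is connected. Strict monotonicity of the sine on $[-\gamma,\gamma]$ shows that $b$ determines $\theta$ up to a common shift. The Jacobian of (1) at $\theta$ is $-\mathbb L(b\cos\delta)$, so this state is locally exponentially stable modulo that shift.

Put $\Phi(w)=\max_{k\in V'}\hat{\mathcal M}_k(w)$ and call $\Phi(b\cos\delta)$ the *value* of a design. The problem is

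$$\mathrm{OPT}=\inf\{\Phi(b\cos\delta):\ (b,\theta)\text{ is a design},\ \mathbf 1^Tb\le1\}.\tag{5}$$

Other budgets reduce to this one. Dividing $b$ and $\omega$ by $\beta$ preserves the angles and multiplies all values by $\beta$.

Like [1], we regard convex programs of polynomial size as tractable, and we state our guarantees for their exact solutions.

## III. Optimization Framework

### A. Convex Optimization Problem

In a design, edge $e$ has *stiffness* $w_e=b_e\cos\delta_e$ and *flow* $f_e=b_e\sin\delta_e$. We use these as variables and drop the requirement that the angles form a gradient:

$$R=\min\Big\{\Phi(w):\ Df=\omega,\ \ |f_e|\le w_e\tan\gamma,\ \ \sum_e\sqrt{w_e^2+f_e^2}\le1\Big\}.\tag{6}$$

For a feasible $(w,f)$, let $H$ be the support of $w$, and define

$$r_e=\sqrt{w_e^2+f_e^2},\qquad x_e=\arctan(f_e/w_e)\ \ (e\in H),\qquad\eta=\max_{e\in H}|x_e|\le\gamma.$$

**Proposition 1.** *Problem (6) is convex, and $R\le\mathrm{OPT}$. If $R<\infty$, the minimum is attained, and every optimal $(w,f)$ has the following properties.*

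1. *$\mathbf 1^Tr=1$, and $f$ minimizes $\mathbf 1^Tr$ among the flows that are feasible with this $w$.*
2. *If $\eta<\gamma$, then $\sin x$ is a gradient on $H$.*

*Proof.* The feasible set is convex and compact, and $\Phi$ is convex and lower semicontinuous. A design of cost at most one gives a feasible point with $r=b$ and the same value.

If some feasible flow gave $\mathbf 1^Tr<1$ for an optimal $w$, we could multiply $w$ by a factor slightly above one and decrease $\Phi$. This proves the first property.

If $\eta<\gamma$, a small flow can be sent in either direction around any cycle of $H$ without violating the angle constraints. Since $\partial r_e/\partial f_e=\sin x_e$, the first property forces the signed sum of $\sin x$ around that cycle to vanish. ∎

### B. SDP Formulation

By (2), problem (6) amounts to minimizing $t$ over $(w,f,r,t)$ subject to $Df=\omega$, $|f|\le w\tan\gamma$, $\mathbf 1^Tr\le1$ and

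$$\begin{bmatrix}\mathbb L(w)&u_k\\u_k^T&t\end{bmatrix}\succeq0\quad(k\in V'),\qquad\begin{bmatrix}r_e+w_e&f_e\\f_e&r_e-w_e\end{bmatrix}\succeq0\quad(e\in E).$$

The large blocks have the same size as those in [1], and they already force connectivity. The nonlinearity adds one $2\times2$ block per edge.

### C. Ensuring Synchronicity

The angles $x$ need not come from any phase vector. A second convex program repairs this. Assume $R<\infty$ and fix an optimal $(w,f)$. For $s>0$, solve

$$\max_\theta\ \omega^T\theta+s\sum_{e\in H}w_e\log\cos\delta_e\quad\text{s.t.}\quad\delta=D^T\theta,\ \ \mathbf 1^T\theta=0,\ \ |\delta_e|\le\gamma\ \ (e\in H).\tag{7}$$

Since $H$ is connected, the feasible set is compact and the objective is strictly concave on it. Let $\theta^s$ be the maximizer, and put

$$h(y,t)=\frac{1-y\sin t}{\cos t}.$$

**Lemma 2.** *Let $\delta=D^T\theta^s$. There are numbers $\nu_e\ge0$, vanishing unless $|\delta_e|=\gamma$, such that the weights*

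$$b^s_e=\frac{sw_e}{\cos\delta_e}+\nu_e\quad(e\in H),\qquad b^s_e=0\quad(e\notin H)$$

*make $(b^s,\theta^s)$ a design of value at most $R/s$. For every gradient $y$ on $H$,*

$$\mathbf 1^Tb^s-1=\sum_{e\in H}\nu_e(1-y_e\sin\delta_e)+\sum_{e\in H}w_e\big[s\,h(y_e,\delta_e)-h(y_e,x_e)\big].\tag{8}$$

*Proof.* The constraints of (7) are linear, so Lagrange multipliers exist. Write the multiplier of an active angle constraint as $\nu_e\sin\gamma$. The multiplier of $\mathbf 1^T\theta=0$ vanishes, as one sees by summing the stationarity equations over the nodes. These equations then read

$$\omega=D(sw\tan\delta+\nu\sin\delta)=D(b^s\sin\delta).$$

Thus (4) holds. Since $b^s\cos\delta\ge sw$, the value is at most $\Phi(sw)=R/s$.

The flows $b^s\sin\delta$ and $f=r\sin x$ are supported on $H$, and $D$ maps both to $\omega$. They therefore have the same inner product with $y$, so

$$\mathbf 1^Tb^s-\mathbf 1^Tr=\sum_{e\in H}b^s_e(1-y_e\sin\delta_e)-\sum_{e\in H}r_e(1-y_e\sin x_e).$$

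This is (8), because $\mathbf 1^Tr=1$ and $r_e=w_e/\cos x_e$. ∎

It remains to find how large $s$ can be within the budget. Define

$$c=\frac1{\gamma\sin\gamma},\qquad\psi(\delta)=h(c\delta,\delta),\qquad\Lambda(x,\delta)=\frac{\psi(\delta)}{h(c\delta,x)}=\frac{\cos x}{\cos\delta}\cdot\frac{\gamma\sin\gamma-\delta\sin\delta}{\gamma\sin\gamma-\delta\sin x},$$

and

$$\kappa(\gamma)=\sup\{\Lambda(x,\delta):\ 0\le x\le\gamma,\ 0\le\delta<\gamma\}.\tag{9}$$

**Proposition 3.** *We have*

$$1+\gamma\cot\gamma\le\kappa(\gamma)\le\max\{2,(\cos\gamma)^{-1/2}\},$$

*with equality on the left when $\gamma\le\pi/3$. Moreover, for $x,\delta\in[0,\gamma]$,*

$$0\le\psi(\delta)\le1,\qquad\psi(\delta)\cos x+c\delta\sin x\le\tfrac54.\tag{10}$$

Appendix A proves these scalar inequalities. We can now state the main result.

**Theorem 4.** *For every connected $G$, every $\omega\perp\mathbf 1$, every nonempty $V'$ and every $\gamma\in(0,\pi/2)$,*

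$$R\le\mathrm{OPT}\le\kappa(\gamma)R.$$

*More precisely, let $R<\infty$ and let $(w,f)$ be any optimal solution of (6).*

*(a) For $1/s=\kappa(\gamma)$, the design $(b^s,\theta^s)$ has cost at most $1$ and value at most $R/s$.*

*(b) If $\eta\le\gamma/3$, the same holds for $1/s=1+\eta^6/(6\gamma^2)$.*

*(c) If $H$ is a tree or $\omega=0$, then $\mathrm{OPT}=R$ and the weights $b=r$ are optimal.*

*(d) The design $(b^1,\theta^1)$ has cost at most $5/4$ and value at most $\mathrm{OPT}$.*

*Proof.* The bounds on the values follow from Lemma 2 and Proposition 1. We bound the costs by choosing $y$ in (8).

*Parts (a) and (d).* Take $y=c\delta$. The first sum in (8) vanishes, since $c\delta_e\sin\delta_e=1$ when $|\delta_e|=\gamma$. By (9),

$$h(y_e,\delta_e)=\psi(|\delta_e|)\le\kappa(\gamma)\,h(c|\delta_e|,|x_e|)\le\kappa(\gamma)\,h(y_e,x_e).$$

This also holds when $|\delta_e|=\gamma$, because the left side is then zero and the other terms are nonnegative. Part (a) follows. For $s=1$, the term of edge $e$ in the second sum is

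$$r_e\big[\psi(|\delta_e|)\cos x_e+c\delta_e\sin x_e-1\big]\le r_e/4$$

by (10). Summing gives (d).

*Part (c).* If $H$ is a tree, every edge vector is a gradient on $H$. If $\omega=0$, Proposition 1 gives $f=0$ and hence $x=0$. In both cases $x=D^T\theta$ on $H$ for some $\theta$. Then $(r,\theta)$ is a design of cost one and value $R$.

*Part (b).* Put $\lambda=3/\gamma^2>1.2$ and take

$$y=\sin x+\lambda(\delta-\sin x),$$

which is a gradient on $H$ by Proposition 1. We fix an edge and omit its index.

If $|\delta|=\gamma$, then

$$y\sin\delta\ge\lambda(\gamma-\eta)\sin\gamma\ge\frac{2\sin\gamma}{\gamma}>1.$$

The first sum in (8) is therefore nonpositive. Also $y\sin x\le\lambda\gamma\eta\le1$, so $h(y,x)\ge0$. It suffices to prove

$$h(y,\delta)-h(y,x)\le\frac{\eta^6}{6\gamma^2}\,h(y,x).\tag{11}$$

Let $d=\delta-x$ and $\varrho=x-\sin x$, so that $|d|<2\pi/3$ and $|\varrho|\le\eta^3/6$. We have $h(y,t)=h(\sin x,t)-\lambda(d+\varrho)\tan t$, together with

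$$h(\sin x,x)=\cos x,\qquad h(\sin x,\delta)=\cos x+\frac{1-\cos d}{\cos\delta}.$$

Convexity of the tangent gives $|\tan(d/2)|\le0.83|d|\le\frac34\lambda|d|$. Hence

$$h(y,\delta)-h(y,x)=\frac{\sin d}{\cos\delta\cos x}\Big[\cos x\tan\frac d2-\lambda(d+\varrho)\Big]\le\frac{\lambda|\sin d|}{\cos\delta\cos x}\Big(|\varrho|-\frac{|d|}4\Big).\tag{12}$$

**Case 1:** $|d|\ge4|\varrho|$. The right side of (12) is nonpositive, so (11) holds.

**Case 2:** $|d|<4|\varrho|$. Since $\eta<\pi/6$, we have $|\delta|\le\eta+2\eta^3/3<0.62$. Thus $\cos\delta>0.81$ and $\cos x>0.866$. Using $\lambda\eta^2\le1/3$,

$$h(y,x)\ge\cos x-5\lambda|\varrho|\tan\eta\ge0.866-\frac{5\eta}{18}\tan\eta>0.78.$$

It follows that $h(y,x)\cos\delta\cos x>1/2$. Since $|d|(|\varrho|-|d|/4)\le\varrho^2$, the right side of (12) is at most $2\lambda\varrho^2h(y,x)$. Finally $2\lambda\varrho^2\le\eta^6/(6\gamma^2)$, which proves (11). ∎

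For $\omega=0$, problem (6) is the convex problem of [1], so part (c) recovers that result. The next statement expresses feasibility and accuracy in terms of the data.

**Corollary 5.** *Let $\rho=\min\{\|f\|_1:Df=\omega\}$. Then $\mathrm{OPT}$ is finite if $\rho<\sin\gamma$ and infinite if $\rho>\sin\gamma$. For fixed $G$, $V'$ and $\gamma$, Theorem 4(b) gives a design of value $(1+O(\|\omega\|^6))\,\mathrm{OPT}$ as $\omega\to0$.*

*Proof.* Every feasible point of (6) has $r_e\ge|f_e|/\sin\gamma$. Conversely, if $\rho<\sin\gamma$, a flow attaining $\rho$ is feasible with $w=|f|\cot\gamma+\epsilon\mathbf 1$ for small $\epsilon>0$. Theorem 4 gives the first claim.

For small $\omega$, the vector $\mathbf 1/(2m)$ is a feasible stiffness, so $R$ stays bounded. The optimal $w$ thus lie in a compact set of vectors with connected support. On this set, the second eigenvalue of $\mathbb L(w)$ is bounded away from zero.

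Let $\tilde f$ minimize $\sum_H\tilde r_e$, where $\tilde r=(w^2+\tilde f^2)^{1/2}$, among all flows on $H$ with $D\tilde f=\omega$. Stationarity gives $\tilde f/\tilde r=D^Tp$ on $H$ with $\mathbb L(\tilde r)p=\omega$. Since $\tilde r\ge w$, we get $\tilde f/\tilde r=O(\|\omega\|)$. For small $\omega$, the flow $\tilde f$ therefore meets the angle constraints, and it equals $f$ by Proposition 1 and strict convexity. Hence $\eta=O(\|\omega\|)$. ∎

Three variations need little or no change to the proof.

- *Other objectives.* Lemma 2 gives $b^s\cos\delta\ge sw$ on every edge. Theorem 4 therefore holds when the maximum in $\Phi$ is replaced by any monotone norm, such as the sum.
- *Spending the whole budget.* By (8) with $y=c\delta$, the cost depends only on $(s,\theta^s)$ and is continuous in $s$. It exceeds one for $s>1$, since $R\le\mathrm{OPT}$. Increasing $s$ in (a) or (b) thus gives cost exactly one, as required in [1], with the same guarantee.
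- *Other angle conventions.* Parts (a) and (d) remain true if the limit also applies to edges of weight zero, provided it is imposed on all of $E$ in (7). Also, $R$ remains a lower bound if angles are measured modulo $2\pi$. The hardness results below refer to the convention (4).

## IV. Interpretations

We now show that the losses in Theorem 4(a) and (b) cannot be avoided by any efficient method. We then give exact solutions on simple graphs.

### A. Graph Theoretic Analysis

To *approximate OPT within a factor $\alpha$* means to compute a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$.

The first obstruction is that a heavily loaded path dictates the angle drop along any path in parallel with it. Avoiding such a parallel connection is a hard combinatorial problem. We use the NP-completeness of *2-Disjoint Connected Subgraphs* [15]. Its input is a graph $\Gamma$ with disjoint nonempty node sets $Z_1,Z_2$. It asks whether $\Gamma$ has two node-disjoint connected subgraphs containing $Z_1$ and $Z_2$, respectively.

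**Theorem 6.** *Fix $\gamma\in(0,\pi/2)$ whose digits are computable in polynomial time, and fix $1\le\alpha<\kappa(\gamma)$. It is NP-hard to approximate $\mathrm{OPT}$ within the factor $\alpha$, even for $|V'|=1$ and rational $\omega$.*

*Proof.* By continuity, choose $x_0,\delta_0\in(0,\gamma)$ such that $\sin x_0$ and $\delta_0/\gamma$ are rational and $\Lambda_0=\Lambda(x_0,\delta_0)>\alpha$. Put $\psi_0=\psi(\delta_0)\in(0,1]$, and fix an integer $X>2/(1-\delta_0/\gamma)$.

Let $(\Gamma,Z_1,Z_2)$ be an instance with $q$ nodes. The instance is trivial unless all terminals lie in one component, so we may assume that $\Gamma$ is connected. We may also assume that $q$ is large. Asymptotic notation refers to $q\to\infty$.

*Construction.* Let $\ell\ge q^3$ be the least integer for which $\ell'=2\ell\delta_0/\gamma$ is an integer. Note that $\ell'/\sin\gamma=2\ell c\delta_0$. Pick $s_1\in Z_1$ and $s_2\in Z_2$, and add to $\Gamma$:

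- a new node $t$;
- a path $Q_1$ of $2\ell$ edges from $s_1$ to $t$;
- a path $Q_2$ of $\ell'$ edges from $s_2$ to $t$;
- $\ell^2$ leaves at $s_1$ and $\ell^2$ leaves at $t$.

Orient both paths toward $t$. The monitored node $k$ is the midpoint of $Q_1$, and $n=2\ell^2+O(\ell)$. Set

$$\omega=\sin x_0\,(\mathbf e_{s_1}-\mathbf e_t)+\ell(\mathbf e_{s_2}-\mathbf e_t)+X\sum_{v\in Z_1}(\mathbf e_{s_1}-\mathbf e_v)+X\sum_{v\in Z_2}(\mathbf e_v-\mathbf e_{s_2}).$$

The budget is an integer

$$\beta=2\ell+\frac{\ell\ell'}{\sin\gamma}+K,\qquad2\le K-\frac{Xq^2}{\sin\gamma}\le4.$$

In particular, $K=o(\ell)$. The budget is normalized afterwards as in Section II.

**Case 1: the two subgraphs exist.** Since $\Gamma$ is connected, they extend to a partition of its nodes into two connected parts. Take spanning trees $T_1,T_2$ of the parts. Together with the added edges, they form a spanning tree of the whole graph.

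The flow on this tree with $Df=\omega$ equals $\sin x_0$ on $Q_1$, equals $\ell$ on $Q_2$, and vanishes on the added leaf edges. Its absolute value is at most $Xq$ on $T_1\cup T_2$. Give these four classes of edges the weights $1$, $\ell/\sin\gamma$, $\ell^{-2}$ and $Xq/\sin\gamma$, respectively. Give all other edges weight zero. Since the support is a tree, we obtain a design of cost at most $\beta$.

In (2), $|g_e|$ is the fraction of nodes that $e$ separates from $k$. It equals $1/2+o(1)$ on $Q_1$ and $1/n$ on the leaf edges, and it never exceeds one. The edges outside $Q_1$ thus contribute $O(1)$, and

$$\mathcal M_k=(1+o(1))\frac{\ell}{2\cos x_0}.\tag{13}$$

**Case 2: they do not exist.** Consider any design of cost at most $\beta$. Let $F$ be its flow along $Q_1$. The flow along $Q_2$ is then $F'=\ell+\sin x_0-F$. Write $B_i$ for the total weight on $Q_i$. The budget gives

$$\Big(B_1-\frac{\ell'F}{\sin\gamma}\Big)+\Big(B_2-\frac{\ell'F'}{\sin\gamma}\Big)\le\beta_0:=2\ell(1-c\delta_0\sin x_0)+K\le4\ell.\tag{14}$$

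Every edge has $b_e\ge|f_e|/\sin\gamma$. The second bracket is therefore nonnegative, and the first is at least $(2\ell-\ell')|F|$. Hence $|F|<X$.

We claim that $s_1$ and $s_2$ are joined by edges of $\Gamma$ with positive weight. Otherwise, let $S\not\ni s_2$ be the component of $s_1$ formed by such edges. Flow balance on $S$ gives

$$F=\sin x_0+X|Z_1\setminus S|+X|Z_2\cap S|.$$

As $F<X$, the set $S$ contains $Z_1$ and misses $Z_2$. A component containing neither $s_1$ nor $s_2$ has total injection zero. It contains no node of $Z_1$, so it contains no node of $Z_2$ either. Thus $Z_2$ lies in the component of $s_2$, contrary to the assumption of this case. The claim follows, and it implies $|\theta_{s_1}-\theta_{s_2}|\le q\gamma$.

Since $F'\ge\ell/2$, all angles on $Q_2$ lie in $(0,\gamma]$. Convexity of $1/\sin$ and (14) give

$$4\ell\ge B_2-\frac{\ell'F'}{\sin\gamma}\ge F'\frac{\cos\gamma}{\sin^2\gamma}\sum_{e\in Q_2}(\gamma-\delta_e).$$

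Thus $\theta_{s_2}-\theta_t=\ell'\gamma-O(1)$. The mean angle along $Q_1$ is consequently $\delta_0+o(1)$.

Let $W=\sum_{e\in Q_1}b_e\cos\delta_e$. If $F\le0$, then $\psi_0W\le B_1\le\beta_0$. If $F>0$, all angles on $Q_1$ lie in $(0,\gamma]$, and we use

$$\chi(\xi)=\frac{1-\psi_0\cos\xi}{\sin\xi}=\frac{1-\psi_0}{\sin\xi}+\psi_0\tan\frac\xi2.$$

This function is convex on $(0,\gamma]$ and satisfies $\chi(\delta_0)=c\delta_0$. By Jensen's inequality,

$$B_1-\psi_0W=F\sum_{e\in Q_1}\chi(\delta_e)\ge2\ell F(c\delta_0-o(1))=\frac{\ell'F}{\sin\gamma}-o(\ell).$$

For either sign of $F$, we conclude that $\psi_0W\le\beta_0+o(\ell)$. Equivalently, $W\le(1+o(1))\,2\ell\cos x_0/\Lambda_0$.

Let $\phi$ equal $\ell$ at $k$, decrease by one per edge in both directions along $Q_1$, and vanish elsewhere. Then $u_k^T\phi=\ell-\ell^2/n\ge\ell-1$ and $\phi^T\mathbb L(b\cos\delta)\phi=W$. Using multiples of $\phi$ in (2) gives

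$$\mathcal M_k\ge\frac{(\ell-1)^2}{W}\ge(1-o(1))\,\Lambda_0\,\frac{\ell}{2\cos x_0}.\tag{15}$$

Since $\Lambda_0>\alpha$, an $\alpha$-approximation distinguishes (13) from (15). ∎

A second obstruction persists far from the angle limit. There the relaxation makes $\sin x$ a gradient, while a steady state needs $x$ to be one. The mismatch is cubic in the angles, and repairing it has a quadratic cost.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. For fixed $0<\eta_0\le\gamma<\pi/2$, it is NP-hard to approximate $\mathrm{OPT}$ within $1+c_0\eta_0^6$. This holds even when $|V'|=1$ and every optimal solution of (6) has $\eta\le\eta_0$.*

The frequencies in these instances lie in a real number field that depends only on $\eta_0$, and they are encoded by their rational coordinates. The proof is in Appendix B. Together with Theorem 4(b), it shows that for fixed $\gamma$ and $\eta_0\to0$, the best factor achievable in polynomial time is $1+\Theta(\eta_0^6)$, unless P = NP.

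### B. Analytical Formulations for Canonical Graphs

*Trees.* Let $G$ be a tree and $V'=\{k\}$. The flow $f$ is determined by $\omega$, and we assume $\|f\|_1<\sin\gamma$. Let $g_e$ be the fraction of nodes that $e$ separates from $k$. By (2), problem (5) minimizes the convex function $\sum_eg_e^2(b_e^2-f_e^2)^{-1/2}$ subject to the budget and $b_e\ge|f_e|/\sin\gamma$. The optimality conditions give

$$b_e=\max\Big\{\frac{|f_e|}{\sin\gamma},\ \tilde b_e\Big\},\qquad(\tilde b_e^2-f_e^2)^{3/2}=\mu g_e^2\tilde b_e,\quad\tilde b_e>|f_e|,$$

where $\mu>0$ is chosen to make the cost one. At $\omega=0$ this becomes $b_e\propto g_e$, the tree formula of [1]. For a single edge at angle $\eta$, the true value is $1/(4\cos\eta)$ and the small-angle value is $1/4$. The error of the latter is thus already of order $\eta^2$.

*Stars.* The small-angle design can also fail to synchronize. Take a star with center $k$ and $m>2/\sin^2\gamma$ leaves. For two leaves $i,j$, let $\omega=(\mathbf e_i-\mathbf e_j)/(m\sin\gamma)$. The small-angle optimum is $b_e=1/m$, with algebraic connectivity $\lambda_2=1/m$. It satisfies the constraint $\lambda_2\ge\|D^T\omega\|_\infty\sin\gamma$ printed in [1]. However, $\omega_i$ exceeds the weight of the only edge at $i$, so (1) has no steady state. In contrast, $\rho<\sin\gamma$ here, and the tree formula above gives a stable optimal design.

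## V. High Voltage Electric Grid Application

Consider a lossless grid, and let $V'$ be the buses with variable generation. The case study in [1] uses $\gamma=\pi/16$. For this limit, our results give the following guarantees on every grid. They are analytical, and we report no simulations.

### A. Scenario 1: A Lightly Loaded Grid

Suppose that the SDP returns angles of at most $\pi/48$. Theorem 4(b) then yields susceptances whose true worst-case vulnerability exceeds the global optimum by a relative amount below $3.4\times10^{-7}$.

### B. Scenario 2: A Congested Grid

Suppose that the angle limit is active. If any connected allocation within the budget can carry the injections, Theorem 4(a) finds one within the factor $\kappa(\pi/16)\approx1.987$ of optimal. With 25% more total susceptance, Theorem 4(d) matches or beats the best allocation of the original budget. In either scenario, $R$ certifies the quality of the computed design on the given instance.

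## VI. Conclusion

The convex framework of [1] extends to the exact vulnerability measure once stiffness and flow are treated as separate variables. The extension enforces synchronization and the angle limit exactly. Its worst-case factor $\kappa(\gamma)$ and its sixth-order accuracy at small angles are both optimal unless P = NP.

We have not determined the best constant in front of $\eta^6$, or whether the budget factor $5/4$ can be reduced. Another open direction is to use one set of weights for several injection patterns, since the stiffness then changes from one pattern to the next.

## Appendix A: Proof of Proposition 3

Write $A=\gamma\sin\gamma$, so that $c=1/A>2/\pi$. Clearly $\psi\ge0$ on $[0,\gamma]$. Since $\tan(\delta/2)\le2\delta/\pi$,

$$1-\cos\delta=\sin\delta\tan(\delta/2)\le c\delta\sin\delta.$$

This is the inequality $\psi\le1$.

*Bounds on $\kappa$.* L'Hôpital's rule gives $\Lambda(\gamma,\delta)\to1+\gamma\cot\gamma$ as $\delta\uparrow\gamma$. This proves the lower bound. For the upper bounds there are two cases.

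**Case 1:** $x>\delta$. Using $\cos x\le\cos\delta$ and $\sin x-\sin\delta\le(x-\delta)\cos\delta$,

$$\Lambda=\frac{\cos x}{\cos\delta}\Big(1+\frac{\delta(\sin x-\sin\delta)}{A-\delta\sin x}\Big)\le1+\frac{\delta(x-\delta)\cos x}{A-\delta\sin x}.$$

The last denominator is at least $(x-\delta)\sin x$, so $\Lambda\le1+x\cot x\le2$. It is also at least $(\gamma-\delta)\sin\gamma$, and $(x-\delta)/(\gamma-\delta)\le x/\gamma$. Hence $\Lambda\le1+x^2\cos x/A$. The function $x^2\cos x$ increases on $[0,\pi/3]$, because $x\tan x<2$ there. For $\gamma\le\pi/3$, this gives $\Lambda\le1+\gamma\cot\gamma$.

**Case 2:** $x\le\delta$. If $\gamma\le\pi/3$, then $c>1$. The derivative $\partial_th(c\delta,t)=(\sin t-c\delta)/\cos^2t$ is then nonpositive on $[0,\delta]$, so $\Lambda\le1$.

For general $\gamma$, put $Y=\cos\delta$. We have $\Lambda\le1/Y$, which suffices if $Y\ge1/2$. Suppose $Y<1/2$, so that $Y-Y^2/\pi\ge\pi Y/4$. Since $\sin\delta+\sin x\le2\delta$,

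$$c\delta(\sin\delta-\sin x)\ge(\cos^2x-Y^2)/\pi.$$

Using $\psi\le1$ and then the arithmetic-geometric mean inequality,

$$\Lambda=\frac{\psi(\delta)\cos x}{\psi(\delta)Y+c\delta(\sin\delta-\sin x)}\le\frac{\cos x}{\pi Y/4+\cos^2x/\pi}\le Y^{-1/2}\le(\cos\gamma)^{-1/2}.$$

*The second inequality in (10).* Call its left side $P$. If $x\ge\delta$, concavity of the sine gives

$$P\le1+c\delta(\sin\gamma-\sin\delta)\le1+\frac\delta\gamma\Big(1-\frac\delta\gamma\Big)\le\frac54.$$

If $x\le\delta$, then $P=\cos x/\cos\delta-c\delta\cos x(\tan\delta-\tan x)$ is nonincreasing in $c$. Replace $c$ by $2/\pi$ and put $t=2\delta/\pi$. The Cauchy–Schwarz inequality gives

$$P^2\le\Big(\frac{1-t\sin\delta}{\cos\delta}\Big)^2+t^2=1+\Big(\frac{\sin\delta-t}{\cos\delta}\Big)^2.$$

The function $\frac2\pi(\delta+\cos\delta)-\sin\delta$ is nonincreasing on $[0,\pi/2]$ and vanishes at $\pi/2$. Thus $0\le\sin\delta-t\le\frac2\pi\cos\delta$, and $P^2\le1+4/\pi^2<25/16$. ∎

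## Appendix B: Proof of Theorem 7

We use Petrank's theorem on bounded three-dimensional matching [16]. There are constants $B$ and $\epsilon_0>0$ for which the following task is NP-hard. Given a family $\mathcal T$ of triples on a set $U$ of $3q$ elements, each in at most $B$ triples, distinguish between these cases:

- there is a perfect matching, that is, a set of $q$ disjoint triples;
- every set of disjoint triples has size at most $(1-\epsilon_0)q$.

We may assume $|\mathcal T|\ge q$. After listing each triple twice and doubling $B$, we have $2q\le|\mathcal T|\le Bq$. Fix a rational $a\in[\eta_0/40,\eta_0/20]$. All implied constants below are absolute.

*Construction.* Start with the monitored node $k$. For each $i\in U\cup\{0\}$, where $0$ is a new index, add a path $k\to v_{i1}\to v_{i2}\to v_{i3}$ with edges named $i1,i2,i3$. For each triple $T$, add a node $v_T$ and an edge $iT$ from $v_{i3}$ to $v_T$ for every $i\in T\cup\{0\}$.

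Define an edge vector $z$ by

$$(z_{i1},z_{i2},z_{i3})=\begin{cases}(2a,-a,-a),&i\in U,\\(-2a,a,a),&i=0,\end{cases}\qquad z_{iT}=0.$$

Put $\bar x=\arcsin z$ and $y=\sqrt{\cos\bar x}$. Then $y^4+z^2=1$, $0.99\le y\le1$ and $|\bar x|\le\eta_0$.

All the paths have the same sum of $z$ and the same sum of $y$. Hence $z=D^Tp$ and $y=D^T\phi$ for some $p,\phi$. In contrast, consider the eight-edge cycle formed by path $i$, the edges $iT$ and $0T$, and path $0$. The signed sum of $\bar x$ around it is

$$2(\arcsin2a-2\arcsin a)\ge2a^3,\tag{16}$$

where the inequality follows from the power series of $\arcsin$.

Let $\sigma_i=1/3$ for $i\in U$, and let $\sigma_0=|\mathcal T|-q\ge q$. An *assignment* consists of numbers $\bar g_{iT}\ge0$ with

$$\sum_T\bar g_{iT}=\sigma_i,\qquad\sum_{i\in T\cup\{0\}}\bar g_{iT}=1.$$

A perfect matching gives an assignment: put $1/3$ on the three element edges of each matched triple, and $1$ on the edge $0T$ of every other triple. Linear programming decides whether an assignment exists. If none does, there is no perfect matching, so we may assume that one exists.

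Extend it by $\bar g_{ij}=\sigma_i+4-j$ for $j=1,2,3$, so that $D\bar g=nu_k$. Set

$$\bar b=\bar g/y^3,\qquad\omega=D(\bar bz),\qquad\beta=\mathbf 1^T\bar b,\qquad J_0=nu_k^T\phi=\sum_e\bar b_ey_e^4.$$

The quantities $\omega$, $\beta$ and $J_0$ do not depend on the assignment. They lie in $\mathbb Q\big((1-a^2)^{1/4},(1-4a^2)^{1/4}\big)$, and both $\beta$ and $J_0$ are $\Theta(q)$. Our instance has frequencies $\omega$ and budget $\beta$.

*An identity.* Let $w=b\cos\delta$ have connected support, and let $f=b\sin\delta$ satisfy $Df=\omega$. Here $b\ge0$, and $|\delta_e|\le\gamma$ on the support, but $\delta$ need not be a gradient. Put $J=n^2\hat{\mathcal M}_k(w)$. Let $g$ be the flow with $Dg=nu_k$ and $\sum g_e^2/w_e=J$.

We have $g^Ty=J_0$ and $f^Tz=\omega^Tp=\sum\bar b_ez_e^2=\beta-J_0$. Expanding the squares and cosines, with sums over the support, gives

$$J-J_0=(\beta-\mathbf 1^Tb)+\sum_eb_e\big(1-\cos(\delta_e-\bar x_e)\big)+\sum_e\frac{(g_e-w_ey_e)^2}{w_e}.\tag{17}$$

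The choice $(b,\delta)=(\bar b,\bar x)$ has $J\le J_0$, as one sees by using $\bar g/n$ in (2). The relaxation therefore has value $J_0/n^2$. By (17), each of its optimal solutions has angles $\bar x$ on its support. Hence $\eta\le\eta_0$, as promised.

**Case 1: a perfect matching exists.** Use its assignment. No node $v_T$ then has positive weight on both $0T$ and an element edge. All element paths have the same sum of $\bar x$, so $\bar x$ is a gradient on the support. Thus a design attains $J=J_0$.

**Case 2: every matching has size at most $(1-\epsilon_0)q$.** Suppose that a design of cost at most $\beta$ has $J-J_0\le\tau^2a^6q$. We derive a contradiction for a sufficiently small absolute constant $\tau>0$.

Put $d_e=|\delta_e-\bar x_e|$. On the support, $d_e\le\pi$ and $1-\cos d_e\ge2d_e^2/\pi^2$. From (17) and Cauchy–Schwarz,

$$\sum_eb_ed_e+\sum_e|g_e-w_ey_e|=O(\tau a^3q).\tag{18}$$

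Both $|f_e-b_ez_e|$ and $|w_ey_e-b_ey_e^3|$ are at most $b_ed_e$. The vector $\Delta=by^3-\bar g$ therefore satisfies

$$\|D\Delta\|_1+\|D(\Delta z/y^3)\|_1=O(\tau a^3q).$$

At $v_{i1}$, the entries of these two vectors are

$$\Delta_{i2}-\Delta_{i1}\qquad\text{and}\qquad\pm a\big(2\Delta_{i1}/y_{i1}^3+\Delta_{i2}/y_{i2}^3\big).$$

Solving for $\Delta_{i1}$ and $\Delta_{i2}$ loses a factor $O(1/a)$. Using also the entries of $D\Delta$ at $v_{i2}$, $v_{i3}$ and $v_T$, we obtain

$$\sum_{i\in U\cup\{0\}}\sum_{j=1}^3|\Delta_{ij}|+\sum_{i\in U}\Big|\sum_Tb_{iT}-\frac13\Big|+\sum_T\Big|\sum_{i\in T\cup\{0\}}b_{iT}-1\Big|=O(\tau q).\tag{19}$$

On path $0$ we have $\bar g_e\ge q$. For small $\tau$, (19) gives $b_e\ge q/2$ there, and then (18) gives $d_e\le a^3/8$.

Let $\epsilon=1/(100B)$. Call an element $i\in U$ *regular* if:

- each edge of its path has $b_e\ge1$ and $d_e\le a^3/8$;
- $|\sum_Tb_{iT}-1/3|\le\epsilon$.

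Call a triple $T$ *regular* if:

- its three elements are regular;
- $|\sum_{i\in T\cup\{0\}}b_{iT}-1|\le\epsilon$;
- each edge at $v_T$ has $b_e<\epsilon$ or $d_e\le a^3/8$.

On element paths $\bar g_e\ge4/3$, so $b_e<1$ forces $|\Delta_e|>1/3$. By (18), (19) and the occurrence bound $B$, all but $O(\tau q)$ elements and triples are regular.

Call a regular triple *chosen* if $b_{iT}\ge\epsilon$ for some $i\in T$. A chosen triple has $b_{0T}<\epsilon$. Otherwise all eight edges of the cycle in (16) would have $d_e\le a^3/8$, which is impossible because the signed sum of $\delta$ around it is zero. Every element $j$ of a chosen triple therefore satisfies

$$b_{jT}\ge1-2\epsilon-2(1/3+\epsilon)>1/4.$$

Since $\sum_Tb_{jT}\le1/3+\epsilon$, the chosen triples are disjoint.

All but $O(\tau q)$ elements are regular and lie only in regular triples. Each such element $i$ has some $b_{iT}\ge(1/3-\epsilon)/B\ge\epsilon$, so it lies in a chosen triple. We obtain a matching of size $(1-O(\tau))q$, a contradiction for small $\tau$.

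In Case 2, every design within the budget thus has $J>J_0+\tau^2a^6q$. Since $J_0=O(q)$ and $a\ge\eta_0/40$, the optimal values in the two cases differ by a factor greater than $1+c_0\eta_0^6$ for an absolute $c_0>0$. ∎

## References

[1] S. V. Nagpal, G. G. Nair, F. Parise, and C. L. Anderson, "Designing robust networks of coupled phase-oscillators with applications to the high voltage electric grid," arXiv:2201.00929, 2022.

[2] M. Tyloo, L. Pagnier, and P. Jacquod, "The key player problem in complex oscillator networks and electric power grids: Resistance centralities identify local vulnerabilities," *Sci. Adv.*, vol. 5, 2019.

[3] A. Ghosh, S. Boyd, and A. Saberi, "Minimizing effective resistance of a graph," *SIAM Rev.*, vol. 50, 2008.

[4] G. Ogbonna, D. Bindel, and C. L. Anderson, "Minimizing the expected cost of synchronization in lossless power networks," arXiv:2605.05105, 2026.

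[5] M. Fazlyab, F. Dörfler, and V. M. Preciado, "Optimal network design for synchronization of coupled oscillators," arXiv:1503.07254, 2015.

[6] B. Li and K. Y. M. Wong, "Optimizing synchronization stability of the Kuramoto model in complex networks and power grids," arXiv:1607.04509, 2016.

[7] G. Mikaberidze and D. Taylor, "Emergent topology of optimal networks for synchrony," arXiv:2509.18279, 2025.

[8] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Syst.*, vol. 21, 2006.

[9] C. Hartmann et al., "Synchronized states of power grids and oscillator networks by convex optimization," arXiv:2403.09185, 2024.

[10] P. Marcotte, "Network design problem with congestion effects: A case of bilevel programming," *Math. Program.*, vol. 34, 1986.

[11] M. Gairing, T. Harks, and M. Klimm, "Complexity and approximation of the continuous network design problem," arXiv:1307.4258, 2013.

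[12] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "Selfish routing in capacitated networks," *Math. Oper. Res.*, vol. 29, 2004.

[13] T. Roughgarden, "On the severity of Braess's paradox: Designing networks for selfish users is hard," *J. Comput. Syst. Sci.*, vol. 72, 2006.

[14] U. Bhaskar, K. Ligett, and L. J. Schulman, "The network improvement problem for equilibrium routing," arXiv:1307.3794, 2013.

[15] P. van 't Hof, D. Paulusma, and G. J. Woeginger, "Partitioning graphs into connected parts," *Theor. Comput. Sci.*, vol. 410, pp. 4834–4843, 2009.

[16] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, pp. 133–157, 1994.
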